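# LDLT $\mathcal L$-Lipschitz Networks One Row at a Time: A Short Proof of the Exact Parameterization

Claude

*Autonomous unpublished manuscript*

## Abstract

A linear matrix inequality (LMI) can certify the Lipschitz constant of a neural network, and a parameterization of its solutions allows training without constraints. The main claim of Juston, Sreenivas, Nottage and Soylemezoglu (2025) is that block $LDL^\top$ decomposition gives such a parameterization for deep residual and other hierarchical networks, exact up to a set of measure zero. This paper gives a short proof. Once the output is treated as a variable, the LMI has a fixed block diagonal and one block per weight matrix. Each new block row then ranges over an ellipsoid, whatever the architecture, so the factorization never has to be computed. One forward substitution yields closed forms for the residual network. These correct the printed formulas, which omit a cross term and can violate the Lipschitz bound at every depth.

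## 1. Introduction

A Lipschitz bound converts the classification margin of a network into a radius within which no perturbation can change the prediction (Tsuzuku et al., 2018). Normalizing each layer separately (Miyato et al., 2018) gives such a bound but ignores how the layers interact. The semidefinite program (SDP) of Fazlyab et al. (2019) accounts for this interaction through a single LMI. We use its version with diagonal multipliers, since the version with coupled multipliers is not valid (Pauli et al., 2020).

Several constructions satisfy this LMI by design. Araujo et al. (2023) treat residual blocks with one inner layer. Wang and Manchester (2023) parameterize all feasible feedforward networks using a block Cholesky factor and the Cayley transform. Wang et al. (2024) obtain a similar result for a monotonicity certificate with skip connections. For given weights, the LMI can also be tested layer by layer (Xu and Sivaranjani, 2024; Pauli et al., 2024).

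A skip connection around several layers makes the LMI cyclic, and elimination then fills in an entire block row. Juston et al. (2025) compute this fill-in by a joint induction on both $LDL^\top$ factors and then constrain each kind of weight separately. Xu and Sivaranjani (2026) track a similar fill-in to estimate the Lipschitz constant of a given residual network. Their certificate retains the coupling between the two branches, but they do not parameterize the weights.

### 1.1 Contributions

The main result of Juston et al. is stated in their Section 1.1 and argued in their Sections 3.1–3.3. It says that, for a fixed hierarchical architecture, the $LDL^\top$-parameterized weights give $\mathcal L$-Lipschitz networks and exhaust the feasible set of the SDP up to measure zero. Theorem 4 proves this for every acyclic architecture, and Corollary 6 gives the residual closed forms.

**The result is false for the residual formulas as printed**, as Section 3.5 shows. Two changes repair it. The last two weight matrices must account for an omitted cross term, and the multipliers must be left free instead of being set to the identity.

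The proof of Theorem 4 repeats one reversible step, so it gives the Lipschitz guarantee and the converse together. It needs no fill-in formulas, Woodbury identity or Cayley transform, and it treats all weights alike. Juston et al. do not write out the converse, and they carry out the construction only for residual and feedforward networks.

The ingredients are known. The output has its own block row in the LMIs of Wang and Manchester (2023) and Xu and Sivaranjani (2026). Growing a positive definite matrix by rows chosen from ellipsoids is the onion method of Ghosh and Henderson (2003). Handling prescribed zeros through a submatrix of the inverse is the idea behind iterative conditional fitting (Drton and Richardson, 2003; Chaudhuri et al., 2007). The normalization map in Lemma 3 is that of Juston et al. The contribution here is the proof obtained by combining these ideas, together with the correction.

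## 2. LMI Formulation

An *architecture* consists of layers $0,\dots,n+1$ of given widths, with $n\ge1$, and a set of edges $i\to j$ with $i<j$. Every hidden layer has an outgoing edge. The network is

$$
w_0=x,\qquad v_j=\sum_{i\to j}C_{ji}w_i+b_j,\qquad w_j=\sigma_j(v_j)\quad(1\le j\le n),\qquad f(x)=v_{n+1}.
$$

The activations act coordinatewise and have difference quotients in $[0,1]$, as in the parameterization of Juston et al. Write $\theta=(C_{ji})\in\mathbb R^p$ for the weights. The *residual network* is the case

$$
w_j=\sigma_j(C_jw_{j-1}+b_j),\qquad f(x)=Ax+Bw_n .
$$

Fix $\mathcal L>0$. Let $\Lambda=(\Lambda_1,\dots,\Lambda_n)$ be nonnegative diagonal multipliers, and put $\Lambda_{n+1}=I$. For $\xi=(\xi_0,\dots,\xi_n)$, let $u_j=\sum_{i\to j}C_{ji}\xi_i$, and define the symmetric matrix $M=M(\theta,\Lambda)$ by

$$
\xi^\top M\xi=\mathcal L^2\|\xi_0\|^2-\|u_{n+1}\|^2+2\sum_{j=1}^n\xi_j^\top\Lambda_j(\xi_j-u_j). \tag{1}
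$$

For the residual network, $-M$ is the cyclic block-tridiagonal matrix of Juston et al. The feasible set of the SDP is

$$
\mathcal F=\{\theta: M(\theta,\Lambda)\succeq0\text{ for some }\Lambda\}.
$$

Now introduce a variable $\xi_{n+1}$ for the output and add $\|\xi_{n+1}-u_{n+1}\|^2$ to (1). This cancels the only term that is quadratic in $\theta$. The resulting form has a symmetric matrix $H=H(\theta,\Lambda)$ with

$$
\text{diagonal blocks }\ \mathcal L^2I,\ 2\Lambda_1,\ \dots,\ 2\Lambda_n,\ I,
\qquad H_{ji}=H_{ij}^\top=-\Lambda_jC_{ji}\ \text{ for } i\to j, \tag{2}
$$

and all other blocks zero.

**Lemma 1.** *We have $H\succ0$ if and only if $M\succ0$, and $H\succeq0$ if and only if $M\succeq0$. If $M\succeq 0$, then $f$ is $\mathcal L$-Lipschitz.*

*Proof.* The substitution $\xi_{n+1}\mapsto\xi_{n+1}+u_{n+1}$ shows that $H$ is congruent to $\operatorname{diag}(M,I)$.

For two inputs $x,x'$, take $\xi_j=w_j-w_j'$ in (1), so that $u_j=v_j-v_j'$. In a hidden layer, each coordinate of $\xi_j$ is the corresponding coordinate of $u_j$ times a number in $[0,1]$. The sum in (1) is therefore nonpositive, and $0\le\mathcal L^2\|x-x'\|^2-\|f(x)-f(x')\|^2$. ∎

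It remains to describe the positive definite matrices with given diagonal blocks and given zero blocks.

## 3. LDL Decomposition

We use a single step of block $LDL^\top$ decomposition, the classical Schur complement criterion (Horn and Johnson, 2012, Section 7.7).

**Theorem 2.** *A symmetric matrix $\begin{bmatrix}X&-Y^\top\\-Y&\Delta\end{bmatrix}$ is positive definite if and only if $X\succ0$ and the pivot $\Delta-YX^{-1}Y^\top$ is positive definite.*

### 3.1 Block Decompositions

Fix positive definite multipliers. List the layers in any order, in positions $0,\dots,n+1$. Let $\Delta_k\succ0$ be the diagonal block of $H$ in position $k$, and let $H^{(k)}$ be the principal submatrix on positions $0,\dots,k$. Then

$$
H^{(k)}=\begin{bmatrix}H^{(k-1)}&-E_k^\top Z_k^\top\\-Z_kE_k&\Delta_k\end{bmatrix}.
$$

Here $E_k$ selects the coordinates of the earlier layers that share an edge with the layer in position $k$. The matrix $Z_k$ holds the blocks $\Lambda_jC_{ji}$ of those edges side by side, transposed where necessary. Every edge occurs in exactly one $Z_k$, so choosing $\theta$ is the same as choosing $Z_1,\dots,Z_{n+1}$.

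If $H^{(k-1)}\succ0$, the next pivot is

$$
D_k=\Delta_k-Z_kG_kZ_k^\top,\qquad G_k=E_k\big(H^{(k-1)}\big)^{-1}E_k^\top. \tag{3}
$$

We need only two facts about $G_k$. It is determined by $Z_1,\dots,Z_{k-1}$, and it is positive definite because it is a principal submatrix of a positive definite matrix. If the layer has no earlier neighbor, then $Z_k$ is empty and $D_k=\Delta_k$.

### 3.2 Constraints

Fix $\alpha>0$, which may differ from one free matrix to the next, and put

$$
N(W)=W(\alpha I+W^\top W)^{-1/2}.
$$

**Lemma 3.** *The map $N$ is a bijection from the real matrices of a given shape onto those of spectral norm less than one. For $\Delta,G\succ0$, the inequality $ZGZ^\top\prec\Delta$ holds if and only if $Z=\Delta^{1/2}N(W)G^{-1/2}$ for some $W$, and this $W$ is unique.*

*Proof.* If $K=N(W)$, then $I-K^\top K=\alpha(\alpha I+W^\top W)^{-1}$. Hence $\|K\|_2<1$ and

$$
W=\sqrt\alpha\,K(I-K^\top K)^{-1/2}.
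$$

Conversely, if $\|K\|_2<1$, this formula defines a matrix $W$ with $\alpha I+W^\top W=\alpha(I-K^\top K)^{-1}$, so $N(W)=K$.

For the second statement, put $K=\Delta^{-1/2}ZG^{1/2}$. Then $\Delta-ZGZ^\top=\Delta^{1/2}(I-KK^\top)\Delta^{1/2}$, which is positive definite exactly when $\|K\|_2<1$. ∎

### 3.3 Variable Parameterization

Given free matrices $W=(W_1,\dots,W_{n+1})$, the $LDL^\top$ parameterization sets, in turn,

$$
Z_k=\Delta_k^{1/2}\,N(W_k)\,G_k^{-1/2},\qquad k=1,\dots,n+1. \tag{4}
$$

**Theorem 4 (Main theorem).** *Fix an architecture, an order of its layers, and $\mathcal L>0$.*

1. *For all positive definite diagonal multipliers, all $W$ and all biases, (4) is well defined and gives an $\mathcal L$-Lipschitz network.*
2. *For each such $\Lambda$, the map $W\mapsto\theta$ is a bijection onto $\{\theta:M(\theta,\Lambda)\succ0\}$.*
3. *The set $\mathcal S$ of weights obtained as $W$ and $\Lambda$ vary is contained in $\mathcal F$, and $\mathcal F\setminus\mathcal S$ has Lebesgue measure zero.*

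*Proof.* We claim that (4) maps the tuples $(W_1,\dots,W_k)$ bijectively onto the tuples $(Z_1,\dots,Z_k)$ with $H^{(k)}\succ0$. For $k=0$, this says that $\Delta_0\succ0$. For $k\ge1$, Theorem 2 gives

$$
H^{(k)}\succ0\iff H^{(k-1)}\succ0\ \text{ and }\ Z_kG_kZ_k^\top\prec\Delta_k .
$$

By Lemma 3, the last inequality says that (4) holds for a unique $W_k$. The claim follows by induction. Taking $k=n+1$ and applying Lemma 1 proves parts 1 and 2, and shows that $\mathcal S$ is an open subset of $\mathcal F$.

For part 3, we may discard the null set of weights with a zero entry. Let $\theta$ have no zero entry, and let $H(\theta,\Lambda)\succeq0$. If $j$ is hidden, $j\to l$ and $\Lambda_l\succ0$, then $\Lambda_j\succ0$, since a zero diagonal entry of $2\Lambda_j$ would force a zero column in $\Lambda_lC_{lj}$. Working backward from $\Lambda_{n+1}=I$, all multipliers are positive definite. Since $H$ is affine in $\theta$,

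$$
H(t\theta,\Lambda)=(1-t)H(0,\Lambda)+tH(\theta,\Lambda)\succ0\qquad(0<t<1),
$$

so $t\theta\in\mathcal S$. The set $\mathcal F$ is measurable, being a projection of a closed set. Thus every ball $\mathcal B$ centered at the origin satisfies $t^p\operatorname{vol}(\mathcal F\cap\mathcal B)\le\operatorname{vol}(\mathcal S\cap\mathcal B)$. Let $t\to1$. ∎

### 3.4 Residual Expansion

The main theorem is now proved. To obtain closed forms for the residual network, list the layers as output, $x$, $w_1,\dots,w_n$. Then $\Delta_0=D_0=I$, $\Delta_1=\mathcal L^2I$ and $\Delta_{j+1}=2\Lambda_j$. Eliminating the output from $H$ returns $M$, so $D_1,\dots,D_{n+1}$ are the pivots studied by Juston et al. Put

$$
F_0=A^\top,\qquad F_j=\Lambda_jC_j,\qquad \Gamma_1=I,\qquad\Gamma_{j+1}=\Gamma_jD_j^{-1}F_j^\top .
$$

**Lemma 5.** *As long as the preceding pivots are invertible,*

$$
D_{j+1}=\Delta_{j+1}-F_jD_j^{-1}F_j^\top\quad(0\le j<n),\qquad
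D_{n+1}=\Delta_{n+1}-\widetilde FD_n^{-1}\widetilde F^\top-B^\top PB, \tag{5}
$$

*where $\widetilde F=F_n+B^\top A\Gamma_n$ and $P=I+A\big(\sum_{j=1}^{n-1}\Gamma_jD_j^{-1}\Gamma_j^\top\big)A^\top$.*

*Proof.* The matrix $H^{(n)}$ is block tridiagonal with subdiagonal blocks $-F_0,\dots,-F_{n-1}$. With the first recursion in (5), multiplication gives $H^{(n)}=\mathbf L\operatorname{diag}(D_0,\dots,D_n)\mathbf L^\top$, where $\mathbf L$ is unit lower bidiagonal and $\mathbf L_{j+1,j}=-F_jD_j^{-1}$.

The last block row of $H$ is $(-z,\Delta_{n+1})$ with $z=(B^\top,0,\dots,0,F_n)$. The equation $r\mathbf L^\top=z$ reads $r_0=B^\top$ and $r_{j+1}=r_jD_j^{-1}F_j^\top+z_{j+1}$. Hence $r_j=B^\top A\Gamma_j$ for $1\le j<n$, and $r_n=\widetilde F$. The last pivot is $\Delta_{n+1}-z(H^{(n)})^{-1}z^\top=\Delta_{n+1}-\sum_{j=0}^nr_jD_j^{-1}r_j^\top$. ∎

The last row of the full triangular factor has off-diagonal blocks $-r_jD_j^{-1}$. The same proof gives the decomposition for general slope bounds $[m_j,L_j]$: take $F_j=(L_j+m_j)\Lambda_jC_j$ and add $2L_jm_jC_j^\top\Lambda_jC_j$ to $\Delta_j$, for $1\le j\le n$. We continue with slopes in $[0,1]$.

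**Corollary 6.** *All three parts of Theorem 4 hold for the residual network with free matrices $W_A,W_1,\dots,W_n,W_B$ and the following formulas, evaluated in order:*

$$
\begin{aligned}
A&=\mathcal L\,N(W_A),\\
C_j&=\sqrt2\,\Lambda_j^{-1/2}N(W_j)D_j^{1/2}\qquad(1\le j<n),\\
\widetilde F&=\sqrt2\,\Lambda_n^{1/2}N(W_n)D_n^{1/2},\\
B&=P^{-1/2}N(W_B)\,Q^{1/2},\qquad Q=2\Lambda_n-\widetilde FD_n^{-1}\widetilde F^\top,\\
C_n&=\Lambda_n^{-1}\big(\widetilde F-B^\top A\Gamma_n\big).
\end{aligned} \tag{6}
$$

*Proof.* By Lemmas 3 and 5, the first two lines parameterize the conditions $D_1,\dots,D_n\succ0$ bijectively. They also determine $D_n$, $\Gamma_n$ and $P\succ0$, and the change of variables $(B,C_n)\mapsto(B,\widetilde F)$ is invertible. The last pivot $Q-B^\top PB$ is positive definite exactly when $Q\succ0$ and $\|P^{1/2}BQ^{-1/2}\|_2<1$. By Lemma 3, the third and fourth lines parameterize these two conditions bijectively. Thus (6) is a bijection onto the same set as (4). ∎

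### 3.5 Necessity of the Corrections

The last pivot printed by Juston et al. is what results from expanding $\widetilde FD_n^{-1}\widetilde F^\top$ in (5) and dropping $B^\top A\Gamma_nD_n^{-1}F_n^\top$ and its transpose. They set $\Lambda_j=I$, use the first two lines of (6), and finish with

$$
C_n=\sqrt2\,N(W_n)D_n^{1/2},\qquad
B=(I+A\Sigma A^\top)^{-1/2}N(W_B)\big(2I-C_nD_n^{-1}C_n^\top\big)^{1/2}, \tag{7}
$$

where $\Sigma=\sum_{j=1}^n\Gamma_jD_j^{-1}\Gamma_j^\top$. For these multipliers, the correction (6) stops the sum $\Sigma$ at $n-1$ and, once $B$ is computed, subtracts $B^\top A\Gamma_n$ from $C_n$.

**Proposition 7.** *For every $n\ge1$, the printed formulas with $\mathcal L=1$ produce networks that are not $1$-Lipschitz. Also, fixing $\Lambda_j=I$ can exclude a nonempty open subset of $\mathcal F$.*

*Proof.* Take all widths equal to one, ReLU activations and zero biases. Choose $N(W_A)=a$, $N(W_j)=1/\sqrt2$ and $N(W_B)=s$, with $a,s\in(0,1)$. The printed formulas give

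$$
A=a,\qquad D_1=C_1^2=1-a^2,\qquad D_j=C_j=1\quad(2\le j\le n),\qquad\Sigma=\frac n{1-a^2}.
$$

All weights are positive, so (7) yields

$$
f(1)-f(0)=a+BC_1=a+\frac{s(1-a^2)}{\sqrt{1+(n-1)a^2}}.
$$

For $n=1$, $a=3/5$ and $s=4/5$, this equals $139/125>1$. For any $n$, its limit as $s\to1$ is $1+a+O(a^2)$, which exceeds $1$ for small $a$. The violation is strict, so it persists on an open set of parameters.

For the second statement, take $n=1$, $\mathcal L=1$, $A=0$, $C_1=2$, $B=1/4$ and $\Lambda_1=\lambda$. Then

$$
M=\begin{bmatrix}1&-2\lambda\\-2\lambda&2\lambda-1/16\end{bmatrix}.
$$

This matrix is positive definite at $\lambda=1/4$ and has negative determinant at $\lambda=1$. Both properties persist for nearby weights. ∎

For ReLU, the second loss concerns weights rather than functions, because replacing $w_j$ by $\Lambda_j^{1/2}w_j$ absorbs the multipliers.

## 4. Computation Extensions

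Juston et al. replace symmetric square roots by Cholesky factors to reduce the cost. Write $\operatorname{chol}(X)$ for the unique upper triangular $R$ with positive diagonal and $R^\top R=X$.

**Lemma 8.** *Lemma 3 remains true with $N(W)=W\operatorname{chol}(\alpha I+W^\top W)^{-1}$ and $Z=R^\top N(W)S$, for any fixed square factors $R^\top R=\Delta$ and $S^\top S=G^{-1}$.*

*Proof.* If $U$ is upper triangular with positive diagonal and $W=KU$, then

$$
U^\top U=\alpha I+W^\top W\iff I-K^\top K=\alpha U^{-\top}U^{-1}.
$$

Given $W$, the left equation determines $U$ uniquely. Given $K$, the right equation is solvable exactly when $\|K\|_2<1$, and its unique solution is $U=\sqrt\alpha\operatorname{chol}(I-K^\top K)^{-1}$. Thus $N$ is again a bijection onto the open unit ball. Finally, $Z=R^\top KS$ gives $\Delta-ZGZ^\top=R^\top(I-KK^\top)R$. ∎

Theorem 4 and Corollary 6 therefore hold with Cholesky factors and produce the same sets of weights. In (6), one may replace $D_j^{1/2}$, $Q^{1/2}$ and $P^{-1/2}$ by $\operatorname{chol}(D_j)$, $\operatorname{chol}(Q)$ and $\operatorname{chol}(P)^{-1}$.

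## 5. Other Architectures

### 5.1 Linear Network

Juston et al. also consider the feedforward network with output $f(x)=w_n$, that is, with $A=0$ and $B=I$ fixed. Here $M$ is already affine in the weights, with diagonal blocks $\mathcal L^2I,2\Lambda_1,\dots,2\Lambda_{n-1},2\Lambda_n-I$. The proof of Theorem 4 applies to $M$ in place of $H$, using multipliers with $2\Lambda_n\succ I$. This restriction loses only a null set, since a zero diagonal entry of $2\Lambda_n-I$ in $M\succeq0$ forces a zero row of $C_n$.

For $\Lambda_j=I$ and the natural order, the result is

$$
C_j=\sqrt{\kappa_j}\,N(W_j)D_j^{1/2},\qquad\kappa_1=\dots=\kappa_{n-1}=2,\quad\kappa_n=1 .
$$

This is their feedforward formula. It needs no correction, because the omitted cross term vanishes when $A=0$.

### 5.2 U-Net

The U-Net that Juston et al. leave for future work has $n=2d-1$ hidden layers. Its edges are $j-1\to j$, together with $d-i\to d+i$ for $1\le i<d$. Theorem 4 covers it, with the output $w_n$ handled as in Section 5.1. In the natural order, each decoder layer has two earlier neighbors, and (4) produces its two weight matrices together.

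## 6. Limitations

Exactness is relative to the SDP, which does not certify every $\mathcal L$-Lipschitz network. The omitted null set contains networks of interest, such as residual blocks with $A=I$ and $\mathcal L=1$. For feedforward networks, the result of Wang and Manchester (2023) also covers the non-strict inequality. Weight blocks are assumed dense and untied.

We report no experiments and have not examined the code of Juston et al. Proposition 7 concerns their printed formulas, and any certified accuracies computed from (7) would need to be rechecked.

## 7. Conclusion

With the output as a variable, the Lipschitz LMI of an acyclic network becomes a positive definiteness condition with a fixed block diagonal and a fixed pattern of zeros. Filling in this matrix one row at a time gives only $\mathcal L$-Lipschitz networks and reaches every strictly feasible one. For the residual network, this recovers the $LDL^\top$ construction with its last two weight matrices corrected.
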